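# Posterior propriety for the spatial Poisson-log normal model by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Christensen, Møller and Waagepetersen (2000) showed that a flat prior on the regression parameter gives a proper posterior in the spatial Poisson-log normal model. Their assumptions are two rank conditions at the locations with positive counts and two integrability conditions on the priors for the covariance parameters. We prove this result, under the same assumptions, by one affine change of variables and the Cauchy-Binet formula. No least squares estimate, completion of the square or Gaussian integral is needed. The argument also applies when the random effects at the positive counts are a linear transformation of independent variables with bounded densities. A short addition weakens the condition on the prior for the standard deviation near zero.

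*Keywords:* Cauchy-Binet formula; flat prior; generalized linear mixed model; Poisson-log normal model; posterior propriety; spatial statistics.

## 1 Introduction

Spatial counts are often modelled as conditionally independent Poisson variables whose log means are the sum of a regression term and a Gaussian field (Diggle *et al.*, 1998). When improper priors are used, one has to check that the posterior exists. Sufficient conditions are given in Proposition 1 of Christensen, Møller and Waagepetersen (2000), referred to below as CMW. Their proof factorizes the normal density of the random effects around the generalized least squares estimate, and then evaluates a Gaussian integral over the regression parameter.

This note makes two points.

(I) The Gaussian calculation can be omitted. With $m$ positive counts and $p$ regression coefficients, we hold $p$ of the $m$ standardized random effects fixed and let the regression coefficients take their place as integration variables. The factors in the conditions of CMW then come from the Jacobian.

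(II) Of normality, this argument uses only that the standardized effects are independent and have bounded densities, so the result holds under that weaker assumption. The condition on the prior for the standard deviation can also be relaxed near zero, which answers a question in the appendix of CMW.

Section 2 gives the model, earlier work and the statements. Section 3 compares the two proofs, and the Appendix contains the new one.

## 2 The Poisson-log normal model with a flat prior

### 2.1 Setup

Let $S=(S_1,\ldots,S_n)^{\mathrm T}$ be the values of a centred Gaussian field at $n$ locations. Its covariance matrix is $\sigma^2\kappa(\alpha)$, where $\sigma>0$ and $\kappa(\alpha)$ is a correlation matrix depending measurably on $\alpha>0$. With covariates $d_i\in\mathbb R^p$ and a regression parameter $\beta\in\mathbb R^p$, the counts $y=(y_1,\ldots,y_n)$ have conditional probability

$$
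f(y|S)=\prod_{i=1}^n f\big(y_i;\exp(d_i^{\mathrm T}\beta+S_i)\big),\qquad f(k;\mu)=e^{-\mu}\mu^k/k!.
$$

Number the locations so that $y_i>0$ exactly when $i\le m$. Put $S_+=(S_1,\ldots,S_m)^{\mathrm T}$ and $D_+=(d_1\ldots d_m)^{\mathrm T}$, and let $\kappa_+(\alpha)$ be the correlation matrix of $S_+$.

The prior density of $(\alpha,\beta,\sigma)$ is $\pi_a(\alpha)\pi_c(\sigma)$, so it is flat in $\beta$. Here $\pi_a$ and $\pi_c$ are non-negative measurable functions with positive, possibly infinite, integrals. Integrals in $\alpha$ are taken over $\operatorname{supp}\pi_a$. Define

$$
L(\alpha,\sigma)=\int_{\mathbb R^p}\mathrm E_{\alpha,\sigma}\big[f(y|S)\big]\,d\beta .
$$

Since $L>0$, the posterior is proper precisely when

$$
\iint L(\alpha,\sigma)\,\pi_a(\alpha)\pi_c(\sigma)\,d\alpha\,d\sigma<\infty. \tag{1}
$$

### 2.2 Conditions for a proper posterior

Propriety in generalized linear mixed models is studied in Natarajan and Kass (2000), Chen *et al.* (2002), Michalak and Morris (2016) and Rao and Roy (2023). The first two papers, like CMW, assume in the Poisson case that the covariates at the positive counts have full rank. Rao and Roy (2023) relax this assumption, but for independent random effects with gamma or power priors on the precisions. Rubio (2014) treats certain non-normal random effects by comparing their densities with normal ones.

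The result of CMW allows an unknown correlation parameter, which enters through

$$
\Delta(\alpha)=\det\kappa_+(\alpha)\,\det\big(D_+^{\mathrm T}\kappa_+(\alpha)^{-1}D_+\big).
$$

**Proposition 1** (CMW). *In the setting of Section 2.1, the following conditions together imply that the posterior is proper:*

1. *$\operatorname{rank}D_+=p$;*
2. *$\det\kappa_+(\alpha)>0$ for every $\alpha\in\operatorname{supp}\pi_a$;*
3. *$\int\Delta(\alpha)^{-1/2}\pi_a(\alpha)\,d\alpha<\infty$;*
4. *$\int_0^\infty\sigma^{p-m}\pi_c(\sigma)\,d\sigma<\infty$.*

The proof in the Appendix also leads to the following extension.

**Proposition 2.** *Proposition 1 remains true after either or both of the following changes.*

*(a) The law of $S$ need not be Gaussian. It does not depend on $\beta$, and $S_+=\sigma R(\alpha)Z$. Here $R(\alpha)$ is an $m\times m$ matrix, $\kappa_+(\alpha)=R(\alpha)R(\alpha)^{\mathrm T}$ has unit diagonal, and the coordinates of $Z$ are independent with densities bounded by a constant $B$ not depending on $(\alpha,\sigma)$.*

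*(b) Condition 4 is replaced by $\int_0^\infty\min(1,\sigma^{p-m})\,\pi_c(\sigma)\,d\sigma<\infty$.*

CMW left open whether $\int_0^1\sigma^{p-m}\pi_c(\sigma)\,d\sigma<\infty$ is necessary. For $m>p$ it is not. The uniform prior on $]0;1[$ violates it, but gives a proper posterior under conditions 1–3 by part (b).

## 3 Discussion

The opening step of our proof is taken from CMW: the zero counts are discarded, and the remaining Poisson factors are integrable. The proofs differ in how they obtain the factor $\sigma^{p-m}\Delta(\alpha)^{-1/2}$.

CMW write down the $m$-variate normal density, introduce the generalized least squares estimate, quote the factorization of the density around it, integrate one factor and maximize the other. This is the classical calculation of the integrated Gaussian likelihood (Harville, 1974; Berger *et al.*, 2001), and we know of no other earlier route to Proposition 1 at full strength. Here these steps are replaced by the choice of a largest minor and one substitution.

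The original proof is already short, so the simplification lies mainly in what is used. No orthogonal decomposition occurs, and the form of the normal density plays no part, as Proposition 2(a) shows. The price is a larger constant in the bound on $L$, which does not affect propriety.

The tools are not new. Bounding the density of a linear image of independent variables by conditioning on some of them is a familiar elementary device. Much sharper bounds of that type are proved in Rudelson and Vershynin (2015) and Livshyts *et al.* (2016), but they are not needed here. The reduction to $p$ positive counts in the proof of Proposition 2(b) is also standard; compare the conditions in Natarajan and Kass (2000) and Chen *et al.* (2002).

## Appendix: proofs of the propositions

We use the Cauchy-Binet formula in the following form (Horn and Johnson, 2013, Section 0.8.7): for a real $m\times p$ matrix $X$ with $m\ge p$, $\det(X^{\mathrm T}X)$ is the sum of the squares of the $\binom mp$ minors of order $p$. All integrands below are non-negative, so integrals may be taken in any order.

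*Proof of Proposition 1.* Let $h(t)=\prod_{i=1}^m f(y_i;e^{t_i})$ for $t\in\mathbb R^m$. Poisson probabilities are at most one, and $\int_{\mathbb R} f(k;e^u)\,du=\Gamma(k)/k!=1/k$ for $k\geq1$. Hence

$$
f(y|S)\le h(D_+\beta+S_+),\qquad \int_{\mathbb R^m}h(t)\,dt\le1 .
$$

Fix $\alpha\in\operatorname{supp}\pi_a$ and $\sigma>0$. Write $S_+=\sigma RZ$, where $R$ is $m\times m$ with $RR^{\mathrm T}=\kappa_+(\alpha)$ and $Z$ is standard normal, and put $X=R^{-1}D_+$. Then $\Delta(\alpha)=(\det R)^2\det(X^{\mathrm T}X)$, which is positive by conditions 1 and 2. By Cauchy-Binet, some $p$ rows of $X$ form a matrix $X_1$ with

$$
|\det R\,\det X_1|\ \ge\ \Delta(\alpha)^{1/2}/c,\qquad c=\tbinom mp^{1/2}. \tag{2}
$$

By renumbering the coordinates of $Z$ together with the columns of $R$, we may assume that these rows come first. Split $X$ into $X_1,X_2$ and $Z$ into $Z_1,Z_2$ accordingly. Then $D_+\beta+S_+=T(\beta,Z_2)$, where

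$$
T(\beta,z)=R\begin{pmatrix}X_1\beta+\sigma Z_1\\ X_2\beta+\sigma z\end{pmatrix},\qquad (\beta,z)\in\mathbb R^p\times\mathbb R^{m-p}.
$$

For fixed $Z_1$, this is an affine bijection of $\mathbb R^m$ with absolute Jacobian $\sigma^{m-p}|\det R\,\det X_1|$. The vector $Z_2$ is independent of $Z_1$ and has density at most one. (If $m=p$, then $Z_2$ and $z$ are absent.) The substitution $t=T(\beta,z)$ therefore gives

$$
L(\alpha,\sigma)\ \le\ \mathrm E\iint h\big(T(\beta,z)\big)\,dz\,d\beta
\ =\ \frac{\int h(t)\,dt}{\sigma^{m-p}|\det R\,\det X_1|}
\ \le\ c\,\sigma^{p-m}\Delta(\alpha)^{-1/2}. \tag{3}
$$

Now (1) follows from conditions 3 and 4. $\square$

The remaining remarks are not needed for Proposition 1. The first two prove Proposition 2.

(I) Under the assumptions in part (a), take $R=R(\alpha)$. The density of $Z_2$ is at most $B^{m-p}$, so (3) holds with this extra factor. Nothing else changes.

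(II) For part (b), choose $p$ rows of $D_+$ forming an invertible matrix $D_0$, and let $S_0$ be the corresponding subvector of $S_+$. Bound all other Poisson factors by one and substitute $u=D_0\beta+S_0$ for $\beta$. Whatever the law of $S$, this gives $L(\alpha,\sigma)\le1/|\det D_0|$.

Next, let $R_2$ consist of the last $m-p$ columns of the renumbered $R$. Since $RX=D_+$, we have $\det R\,\det X_1=\det(D_+\ R_2)$. The entries of $R$ lie in $[-1,1]$ because $RR^{\mathrm T}$ has unit diagonal. By (2), $\Delta(\alpha)$ is therefore bounded above by a constant depending only on $D_+$, so $L(\alpha,\sigma)$ is at most a constant times $\Delta(\alpha)^{-1/2}$. Together with (3), or its version in (I), this yields

$$
L(\alpha,\sigma)\le C\min(1,\sigma^{p-m})\,\Delta(\alpha)^{-1/2},
$$

with $C$ not depending on $(\alpha,\sigma)$, and (1) follows. $\square$

(III) The proof of Proposition 1 needs only that the first $m$ factors of $f(y|S)$ are integrable functions of the linear predictor and that the others are bounded. It therefore also covers the two further models mentioned by CMW. For binomial data with $N$ trials and the logit link, the first $m$ observations are those with $0<y_i<N$, and the integrals equal $N/(y_i(N-y_i))$. For exponential data with the log link and all $y_i>0$, one takes $m=n$, and the integrals equal $1/y_i$.

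## References

Berger, J. O., De Oliveira, V. and Sansó, B. (2001). Objective Bayesian analysis of spatially correlated data. *J. Am. Statist. Assoc.* **96**, 1361–1374.

Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. *Sankhyā* A **64**, 57–85.

Christensen, O. F., Møller, J. and Waagepetersen, R. (2000). Analysis of spatial data using generalized linear mixed models and Langevin-type Markov chain Monte Carlo. Report dated May 29, 2000, Department of Mathematical Sciences, Aalborg University.

Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics (with discussion). *Appl. Statist.* **47**, 299–350.

Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* **61**, 383–385.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*. Cambridge University Press, Cambridge, 2nd edition.

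Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel J. Math.* **216**, 877–889.

Michalak, S. E. and Morris, C. N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. *Bayesian Anal.* **11**, 545–571.

Natarajan, R. and Kass, R. E. (2000). Reference Bayesian methods for generalized linear mixed models. *J. Am. Statist. Assoc.* **95**, 227–237.

Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

Rubio, F. J. (2014). On the propriety of the posterior of hierarchical linear mixed models with flexible random effects distributions. arXiv:1409.6447.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015**, 9594–9617.
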